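# The Price of Local Exploitation Tests in Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymptotically optimal algorithms for contextual linear bandits use a likelihood ratio test to decide when to stop exploring. The test is often evaluated in the current context only, a shortcut that has been stated to preserve optimality. We show that it does not, and we determine its cost. For strategies that act greedily once the statistic of the current context exceeds $\kappa\log n$, we find the optimal regret constant $v_\kappa$ and an algorithm attaining it. Unlike the unrestricted constant $v^\star$, it depends on the context distribution and is NP-hard to approximate. If $\Gamma$ is the ratio of the largest to the smallest gap, the worst-case value of $v_\kappa/v^\star$ has order $1+\Gamma/\kappa$. The loss vanishes once $\kappa\ge\Gamma(1+\sqrt r)/2$, where $r$ is the codimension of the span of the optimal features, and this threshold is *exact*. We also settle two questions of Tirinzoni et al. The linear dependence of their algorithm's worst-case regret on the number of contexts is tight, but an asymptotically optimal algorithm can avoid it.

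## 1 Introduction

In a contextual linear bandit, a learner repeatedly observes a context drawn from a distribution $\rho$, selects an arm, and collects a noisy reward that is linear in an unknown parameter $\theta^\star$. Since all contexts share $\theta^\star$, a sample taken in one context helps in the others. The best asymptotic regret over $n$ steps is $v^\star\log n$, where $v^\star$ is the value of a convex program that does not involve $\rho$ [1–4].

Lattimore and Szepesvári [3] showed that optimism cannot attain $v^\star$ and gave a non-contextual algorithm that does. For contextual problems, Hao et al. [4] proposed OAM, and Tirinzoni et al. [5] proposed the primal-dual algorithm SOLID. Both exploit when an accuracy test succeeds. SOLID is analyzed with a *global* test, which requires the best arm of every context to be certified. It is implemented with a *local* test, which inspects only the current context, and its guarantees are stated to carry over [5, footnote 5 and App. K.1]. The test of OAM also inspects only the current arms.

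Locality matters beyond computation. It forbids giving a user an arm other than the one certified best for that user, and is thus a statistical version of equipoise in clinical trials [6].

**Contributions.**

- We prove a regret lower bound for all strategies obeying a local test, and we give a matching algorithm. The bound extends the context-aware program $(\mathrm P_z)$ of [5] by giving each context its own deadline.
- We determine the worst-case loss from locality up to constant factors, and the exact threshold above which there is no loss. We also show that the new constant is NP-hard to approximate.
- We give a problem with two contexts, two arms and $d=2$ on which the loss is arbitrarily large and has a phase transition in $\rho$. It shows that neither SOLID with the local test nor OAM is asymptotically optimal.
- We show that SOLID with the global test can suffer regret $\Omega(|\mathcal X|\sqrt n)$ with $|\mathcal X|\le\sqrt n$ contexts. This answers the main open question of [5] in the negative. Without its test, our algorithm is asymptotically optimal and has worst-case regret $O(d\sqrt n\log n)$ for any number of contexts.

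App. B discusses related work.

## 2 Preliminaries

Let $\mathcal X$ and $\mathcal A$ be finite sets of contexts and arms, with $|\mathcal A|\ge2$, and let $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$. At step $t$ the learner sees an independent context $X_t\sim\rho$, pulls $A_t$, and observes $Y_t=\phi_t^\top\theta^\star+\zeta_t$. Here $\phi_t=\phi(X_t,A_t)$ and the $\zeta_t$ are independent standard Gaussians. The learner knows $\phi$ and $n$, but neither $\rho$ nor $\theta^\star\in\mathbb R^d$.

We write $a^\star_\theta(x)$ for the optimal arm under $\theta$, $\phi^\star_\theta(x)$ for its feature, and $\Delta_\theta(x,a)$ for the gap. We omit $\theta$ when it equals $\theta^\star$. The regret is $R_n=\sum_{t\le n}\Delta(X_t,A_t)$. A strategy is *uniformly good* if $\mathbb E[R_n]=o(n^p)$ for every $p>0$ and every parameter.

**Assumption 1.** The features have norm at most one, span $\mathbb R^d$, and are distinct within each context. Every context has positive probability and a unique optimal arm under $\theta^\star$.

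Let $H_\theta$ be the orthogonal complement of $\{\phi_\theta^\star(x)\}_{x\in\mathcal X}$. Let $r=\dim H$, and let $\Gamma$ be the ratio of the largest gap to the smallest positive gap.

**Information.** An *allocation* is a vector $\eta\in\mathbb R_{\ge0}^{\mathcal X\times\mathcal A}$. Its design matrix is $V_\eta=\sum_{x,a}\eta(x,a)\phi(x,a)\phi(x,a)^\top$ and its *cost* is $\sum_{x,a}\eta(x,a)\Delta(x,a)$. The information that a matrix $V\succeq0$ carries about the best arm of $x$ is

$$
J_x(\theta,V)=\min_{a\ne a^\star_\theta(x)}\ \inf\Big\{\tfrac12\|u\|_V^2:\ u\in\mathbb R^d,\ \big(\phi(x,a)-\phi^\star_\theta(x)\big)^\top u\ge\Delta_\theta(x,a)\Big\}. \tag{1}
$$

For invertible $V$, the infimum equals $\Delta_\theta(x,a)^2/(2\|\phi(x,a)-\phi_\theta^\star(x)\|^2_{V^{-1}})$.

Define $I_x(\theta,\eta)$ by (1) with $V=V_\eta$ and $u$ restricted to $H_\theta$. This is the information available once the optimal arms have been pulled infinitely often, and $J_x(V_\eta)\le I_x(\eta)$. We call $\eta$ *sufficient* if $I_x(\eta)\ge1$ for all $x$. The constant $v^\star$ is the least cost of a sufficient allocation. A uniformly good strategy is *asymptotically optimal* if $\mathbb E[R_n]/\log n\to v^\star$.

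**Regularized least-squares estimator.** Let $N_t$ be the vector of pull counts after $t$ steps. Set $V_t=V_{N_t}$, $\overline V_t=I+V_t$ and $\hat\theta_t=\overline V_t^{-1}\sum_{s\le t}\phi_sY_s$. The following consequence of [7] is proved in App. F.

**Lemma 1.** Let $K$ be the number of distinct feature vectors, let $n\ge3$, and set
$$C_{n,\delta}=\big(1+\tfrac1{\log n}\big)\big(2\log\tfrac1\delta+3K\log(1+e\log n)\big).$$
With probability at least $1-\delta$, for all $t\le n$ and $u\in\mathbb R^d$,
$$
\Big|u^\top\sum_{s\le t}\phi_s\zeta_s\Big|\le\sqrt{C_{n,\delta}}\,\|u\|_{V_t},
\qquad
\|\hat\theta_t-\theta^\star\|_{\overline V_t}\le\sqrt{C_{n,\delta}}+\|\theta^\star\|.
$$

**Local strategies.** The likelihood ratio statistic of context $x$ is $Z_t(x)=J_x(\hat\theta_t,\overline V_t)$. For $\kappa\ge1$, a strategy is *$\kappa$-local* if, for some $b_n=(\kappa+o(1))\log n$ and all $t\le n$,

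$$
Z_{t-1}(X_t)>b_n\quad\Longrightarrow\quad A_t=a^\star_{\hat\theta_{t-1}}(X_t). \tag{2}
$$

Nothing is required when the test fails, and every strategy counts as $\infty$-local. The implementation of SOLID in [5] is $1$-local.

## 3 Lower Bound

A local strategy can explore in a context only until that context is certified. It does not fully control when this happens, because other contexts keep arriving and every arm pulled there supplies information. We therefore record, for each $x$, all pull counts at the last suboptimal pull in $x$, in units of $\log n$.

A *$\kappa$-schedule* is a family of allocations $(\eta^x)_{x\in\mathcal X}$ with finite deadlines $z_x\ge0$ such that, for all $x,x'$:

- **(S1)** $\sum_a\eta^x(x',a)=z_x\rho(x')$.
- **(S2)** Either $\eta^x\le\eta^{x'}$ or $\eta^{x'}\le\eta^x$, coordinatewise.
- **(S3)** $\eta^{x'}(x,a)\le\eta^x(x,a)$ for all $a\ne a^\star(x)$.
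- **(S4)** $J_x(V_{\eta^x})\le\kappa$.

Condition (S1) is the budget constraint of $(\mathrm P_z)$. Conditions (S2) and (S3) say that counts grow and that $x$ stops exploring at its deadline. Condition (S4) says that $x$ is not certified earlier. The *outcome* of the schedule is the allocation with $\eta(x,a)=\eta^x(x,a)$ on suboptimal pairs and zero elsewhere. Define

$$
v_\kappa=\min\big\{\text{cost of }\eta:\ \eta\text{ is sufficient and is the outcome of a }\kappa\text{-schedule}\big\}.
$$

The minimum is attained, and $v_\infty=v^\star$ (App. A).

**Theorem 1.** Let $\kappa\in[1,\infty]$. Let $L_n$ be the event that (2) holds at every step, or the sure event if $\kappa=\infty$. For every uniformly good strategy and every $v<v_\kappa$,
$$\mathbb P\big(L_n\cap\{R_n\le v\log n\}\big)\to0 .$$
In particular, every uniformly good $\kappa$-local strategy satisfies $\liminf_n\mathbb E[R_n]/\log n\ge v_\kappa$.

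The theorem also constrains strategies that use no test. By the case $\kappa=\infty$, an asymptotically optimal strategy has $R_n/\log n\to v^\star$ in probability. Whenever $v_\kappa>v^\star$, it must therefore violate (2) with probability tending to one. The next result says exactly how large such a $\kappa$ can be.

**Theorem 2.** Let $\kappa\ge1$ and $\kappa^\star=\Gamma(1+\sqrt r)/2$.

1. If $\kappa\ge\kappa^\star$, then $v_\kappa=v^\star$.
2. For all $r\ge2$, $\Gamma>2$ and $\kappa<\kappa^\star$, there is a two-armed problem with these values of $r$ and $\Gamma$, and with $d=r+1$, on which $v_\kappa>v^\star$ for every $\rho$.
3. Every problem satisfies $v_\kappa\le(2+4\Gamma/\kappa)\,v^\star$. For each $\Gamma\ge16\kappa$, some problem with $d=|\mathcal X|=|\mathcal A|=2$ satisfies $v_\kappa\ge\frac{\Gamma}{21\kappa}v^\star>0$.

No problem-independent multiple of $\log n$ therefore makes the local test harmless. Inflating the threshold by $\Gamma$ gives a constant-factor approximation, while exact optimality can require a further factor $(1+\sqrt r)/2$.

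Locality also changes the computational problem. The constant $v^\star$ is the value of a semidefinite program, whereas (S4) bounds a concave function from above.

**Theorem 3.** For every fixed integer $c\ge1$, approximating $v_1$ within a factor $2^{d^c}$ is NP-hard on problems with rational data and three arms.

The proofs are in App. C.

## 4 An Optimal Local Algorithm

The algorithm PTO (Plan, Then Optimism) adapts the three-phase scheme of [3]. Its input is $\kappa\in[1,\infty]$. Set $\ell=\log n$, $\alpha=\ell^{-1/5}$, $\varepsilon=\ell^{-1/10}$, and

$$
\sqrt{\beta_n}=\sqrt{\min\{C_{n,1/n},\ 2\ell+d\log(1+n)\}}+\ell^{1/4},
\qquad
b_n=\max\{\kappa(1+4\varepsilon)\ell,\ \beta_n/2\}.
$$

**Accuracy test.** If $Z_{t-1}(X_t)>b_n$, PTO pulls the greedy arm. Otherwise it pulls the arm proposed below. Hence PTO is $\kappa$-local.

**Estimation.** Up to step $t_1=\lceil\sqrt\ell\rceil$, propose a least-pulled arm of the current context. Let $\check\theta=\hat\theta_{t_1}$, and let $\check\rho$ be the empirical context distribution at that step.

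**Planning.** Consider the families $(\eta^x)$ that satisfy (S1)–(S3) for $(\check\theta,\check\rho)$ and, with $\eta$ denoting the outcome,

$$
z_x\le\ell^{1/4},\qquad J_x(\check\theta,V_{\eta^x}+\alpha I)\le\kappa(1+3\varepsilon),\qquad I_x(\check\theta,\eta)\ge1+\varepsilon\qquad\text{for all }x. \tag{3}
$$

Select one whose cost under $\check\theta$ is within $\varepsilon$ of the infimum. Use the zero family if none exists, if $\check\theta$ has tied optimal arms, or if some context is unseen.

**Sampling.** List zero and the distinct selected allocations as $0=\eta_0\le\dots\le\eta_m$, with deadlines $0=z_0<\dots<z_m$. For $t>t_1$ with $t/\ell\in(z_{j-1},z_j]$, propose $a$ with probability proportional to $\eta_j(X_t,a)-\eta_{j-1}(X_t,a)$. After that, propose $a^\star_{\check\theta}(X_t)$ up to step $t_2=\lceil\ell^2\rceil$.

**Optimism.** For $t>t_2$, propose an arm maximizing $\phi(X_t,a)^\top\hat\theta_{t-1}+\sqrt{\beta_n}\|\phi(X_t,a)\|_{\overline V_{t-1}^{-1}}$.

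PTO serves to show that Theorem 1 is tight. In view of Theorem 3, we make no claim that its planning step is efficient.

## 5 Regret Analysis

**Theorem 4.** For every $\kappa\in[1,\infty]$, PTO is uniformly good. Under Assumption 1, it satisfies $\mathbb E[R_n]/\log n\to v_\kappa$.

Thus $v_\kappa$ is the optimal constant for $\kappa$-local strategies, and one algorithm attains it for all $\theta^\star$ and $\rho$. The proof is in App. D.

**Worst-case analysis.** Theorem 3 of [5] bounds the regret of SOLID by $\widetilde O((\sqrt d+|\mathcal X|)\sqrt{dn})$. Its authors conjecture that $|\mathcal X|$ can be replaced by $\sqrt{|\mathcal X|}$, and ask whether SOLID is minimax optimal when $|\mathcal X|>\sqrt d$. Neither holds.

**Proposition 1.** Run SOLID with the global test and the parameters of [5, Thm. 3], with phase lengths $p_k=\lceil e^{ck}\rceil$ for a constant $c\ge1$, unit regularization, and the ball of radius $2$ as parameter set. For all large $n$ and all $|\mathcal X|\ge2$, there is a problem with $d=|\mathcal A|=2$ on which
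$$\mathbb E[R_n]\ge c'\min\{n,\ |\mathcal X|\sqrt n\},$$
where $c'>0$ depends only on $c$.

The cause is SOLID's step size, which does not compensate for the factor $\hat\rho(x)$ in its gradient. It is also asked in [5] whether an asymptotically optimal algorithm can have a worst-case bound free of $|\mathcal X|$. PTO with $\kappa=\infty$ does.

**Proposition 2.** If $\|\theta^\star\|\le1$ and $n\ge3$, then PTO satisfies $\mathbb E[R_n]\le Cd\sqrt n\log n$ for an absolute constant $C$.

Both proofs are in App. E.

## 6 Examples

**Toy problem with two contexts.** We split the example of [3] between two contexts. Let $\theta^\star=e_1\in\mathbb R^2$, $M\ge2$ and $0<\xi\le M^{-2}$. The arms are

$$
x_1:\ \{e_1,\ e_2\},\qquad x_2:\ \{e_1,\ \psi\},\qquad \psi=(1-\xi,\ M\xi).
$$

The hard decision is in $x_2$, but the cheap way to resolve it is to pull $e_2$ in $x_1$.

**Proposition 3.** In this problem $v^\star=2M^2$. Let $g(s)=v^\star+(2/\xi-v^\star)(1-s)_+$ and $\chi=(1+M\xi)^2/(1-\xi)^2$. Then
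$$
g\Big(\frac{\chi\kappa}{M^2\rho(x_2)}\Big)\le v_\kappa\le g\Big(\frac{\kappa}{M^2\rho(x_2)}\Big).
$$

Take $M=2$ and $\kappa=1$, so that $v^\star=8$. If $\rho(x_2)\le1/4$, locality is free: the learner keeps $x_1$ uncertified by refusing to pull its optimal arm. If $\rho(x_2)>1/4$, the pulls in $x_2$ reveal the value of that arm too quickly, and
$$v_1\sim\frac2\xi\Big(1-\frac1{4\rho(x_2)}\Big)\qquad(\xi\to0).$$
With balanced contexts, $v_1\sim1/\xi$. Hence SOLID with the local test is not asymptotically optimal. This includes its version with a compact parameter set (App. C.1).

**OAM.** The test in [4] is more conservative than (2), but it fails on the same example once the contexts are unbalanced.

**Proposition 4.** Let $M=2$, $\xi<1/4$ and $\rho(x_1)\le\xi^2\rho(x_2)$. Then OAM cannot both be uniformly good and satisfy $\limsup_n\mathbb E[R_n]/\log n\le v^\star$ on the toy problem.

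The optimal allocation to suboptimal arms is unique here, so this conflicts with the optimality guarantee stated in [4]. Both proofs are in App. G.

## 7 Conclusion

We characterized the asymptotic regret of strategies that stop exploring in each context once its best arm is certified. For these strategies, the context distribution enters the leading term. Asymptotic optimality can require pulling arms whose likelihood ratio against the best arm is nearly as small as $n^{-\kappa^\star}$, and it never requires going further. Our characterization is asymptotic and concerns Gaussian rewards and finitely many contexts. Its finite-time counterpart remains open.

# Appendix

## A Notation and Definitions

Index the suboptimal pairs by $i=(x,a)$, and let $P_H$ be the orthogonal projection onto $H$. We use the coordinates

$$
y_i=\frac{P_H\phi(x,a)}{\Delta_i},\qquad w_i=\frac{\eta(x,a)\Delta_i^2}{2},\qquad c_i=\frac2{\Delta_i},\qquad W(w)=\sum_iw_iy_iy_i^\top .
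$$

The cost is $c^\top w$, and $c_{\max}/c_{\min}=\Gamma$. The quantity $I_x$ is the minimum, over the suboptimal pairs of $x$, of
$$I_i(w)=\inf\{h^\top W(w)h:\ h\in H,\ y_i^\top h\ge1\}.$$
The following facts follow from the definitions.

- **(F1)** $J_x$ and $I_x$ are nondecreasing and positively homogeneous in $V$ and $\eta$.
- **(F2)** $I_i(w)\ge\lambda$ if and only if $W(w)\succeq\lambda y_iy_i^\top$. Hence the sufficient allocations form a closed set. The $y_i$ span $H$, so $W(w)$ is uniformly positive definite on $H$ over this set.
- **(F3)** If $\|\theta-\theta^\star\|\le\alpha$ and $\alpha$ is small, then $\theta$ has the same optimal arms as $\theta^\star$. Moreover $J_x$, $I_x$ and the cost change by factors $1+O(\alpha)$, uniformly in $V$ and $\eta$, since each infimum in (1) is proportional to the squared gap.
- **(F4)** If $\phi^\star(x)=0$, then $J_x(V_\eta)\ge\min_{a\ne a^\star(x)}w_{(x,a)}$.

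We repeatedly use *padding*. Given a nondecreasing finite sequence of allocations on the suboptimal pairs, choose deadlines $z_1<z_2<\cdots$. At stage $j$, give the optimal arm of each $x$ the unused part of the budget $z_j\rho(x)$. If the deadlines grow quickly enough, the resulting allocations are nonnegative, nondecreasing, and satisfy (S1).

**Lemma 2.** Let $0=w^0\le w^1\le\dots\le w^m$, with $w^m$ sufficient. Suppose $I_x(w^j)\le\kappa$ whenever some weight of context $x$ increases at stage $j$. Then $v_\kappa\le c^\top w^m$.

*Proof.* Pad the sequence. Let $\eta^x$ be the allocation at the last stage where a weight of $x$ increases, or zero if there is none. Then (S1)–(S3) hold, and (S4) follows from $J_x\le I_x$. ∎

In particular, $v_\infty=v^\star$.

**Lemma 3.** Let $(\eta_k^x)_x$, $k\ge1$, be families that satisfy (S2) and (S3) and are bounded on suboptimal pairs. Let $z_{x,k}$ be the total mass of $\eta^x_k$. Suppose that for all $x,x'$,
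$$\sum_a\eta_k^x(x',a)=z_{x,k}\rho(x')+o(1+z_{x,k}),\qquad\limsup_kJ_x(V_{\eta_k^x})\le\kappa .$$
Then a subsequence of the outcomes converges to the outcome of a $\kappa$-schedule.

*Proof.* Pass to a subsequence on which the order in (S2) is fixed and every coordinate converges in $[0,\infty]$. If $z_{x,k}$ stays bounded, let $\eta^x$ be the limit, which satisfies (S1).

The remaining contexts come last in the order. For each of them, every optimal coordinate of $\eta^x_k$ tends to infinity. Keep the limits of the suboptimal coordinates and define the optimal ones by padding. Now (S1)–(S3) hold.

In both cases, for every $s<1$ we eventually have $\eta^x_k\ge s\eta^x$. So (S4) follows from (F1). ∎

The value $v_\kappa$ is finite by the construction in App. C.2, part 3. Applying Lemma 3 to a minimizing sequence shows that it is attained.

**Lemma 4.** Let $\eta$ be supported on suboptimal pairs, with total mass at most $B$ and $\min_xI_x(\eta)\ge\lambda\ge1$. If $V\succeq V_\eta+T\sum_x\phi^\star(x)\phi^\star(x)^\top$, then for all $x$,
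$$J_x(V)^{-1/2}\le\lambda^{-1/2}+O(T^{-1/2}).$$
The implicit constant depends only on $B$ and the problem.

*Proof.* Let $u$ satisfy the constraint in (1) for a pair $i$. Write $u=h+f$ with $h\in H$ and $f\perp H$. The optimal features span $H^\perp$, so $\|f\|=O(\|u\|_V/\sqrt T)$. By (F2),
$$1\le y_i^\top h+O(\|f\|)\le\frac{\|h\|_{V_\eta}}{\sqrt{2\lambda}}+O(\|f\|)\le\frac{\|u\|_V}{\sqrt{2\lambda}}+O(\|f\|).$$
Rearranging gives the claim. ∎

Together with $J_x\le I_x$, this shows that our $v^\star$ equals the value of program (P) in [5] for the parameter set $\mathbb R^d$.

## B Comparison to Related Work

- *Optimism.* Lattimore and Szepesvári [3] rule out optimistic algorithms because these stop pulling an arm once it is rejected. A local strategy may keep pulling a rejected arm while any other arm of that context is unresolved. Indeed, with one context, Lemma 2 gives $v_1=v^\star$, since a nonzero optimal allocation has a tight constraint. The obstruction here is therefore specific to contextual problems.
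- *Myopic exploration.* The closest work in spirit is [8]. It shows that information-directed sampling conditioned on the current context can ignore arms that are useful elsewhere. Those results are Bayesian lower bounds for one algorithm, under graph feedback or sparsity. Ours give the exact instance-dependent constant for a class of strategies.
- *Restricted exploration.* Baek and Farias [9] study how to divide the cost of exploration among groups through a welfare objective. Lansdell et al. [10] give regret upper bounds for algorithms that pull only plausibly optimal arms.
- *Simultaneous guarantees.* Kirschner et al. [11] combine asymptotic optimality with worst-case regret $\widetilde O(d\sqrt n)$ for a fixed action set.

Our change of measure is that of [1], and the optimistic phase is analyzed as in [7]. The log-determinant step in App. C.2 uses the optimality conditions of D-optimal design [12].

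## C Lower Bound

### C.1 Proof of Theorem 1

Let $\mathcal E_n$ be the event of Lemma 1 with $\delta=\ell^{-2}$. On $\mathcal E_n$, the estimation error in the $\overline V_t$-norm is at most $e_n=O(\sqrt{\log\ell})$ for all $t\le n$.

**Step 1: the counts are sufficient with high probability.** Fix $u\in H$ with $y_i^\top u>1$ for some $i=(x,a)$. Under $\theta'=\theta^\star+u$, the arm $a^\star(x)$ is suboptimal in $x$. The log-likelihood ratio of $\theta^\star$ against $\theta'$ is
$$\tfrac12\|u\|_{V_n}^2-u^\top\sum_{t\le n}\phi_t\zeta_t .$$
For $s\in(0,1/2)$, consider
$$
B_n=\mathcal E_n\cap\big\{\tfrac12\|u\|^2_{V_n}\le(1-2s)\ell\big\}\cap\big\{N_n(x,a^\star(x))\ge n\rho(x)/2\big\}.
$$
For large $n$, the log-likelihood ratio is at most $(1-s)\ell$ on $B_n$. Markov's inequality under $\theta'$ gives
$$\mathbb P(B_n)\le n^{1-s}\,\mathbb P_{\theta'}(B_n)=O\big(n^{-s}\,\mathbb E_{\theta'}[R_n]\big)\to0 .$$
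The first and third events defining $B_n$ have probability tending to one, the third by uniform goodness. Hence the second has probability tending to zero.

Now let $h\in H\setminus\{0\}$ and apply this to $u=\pm(1+s)h/\max_i|y_i^\top h|$, with the appropriate sign. Since $s$ is arbitrary,

$$
\frac{\|h\|^2_{V_n}}{2\ell}\ge\max_i(y_i^\top h)^2-o_{\mathbb P}(1). \tag{4}
$$

**Step 2: exploration precedes certification.** Let $\tau_x$ be the last step at which a suboptimal arm is pulled in $x$, or zero if there is none. Work on $L_n\cap\mathcal E_n$ with $\kappa<\infty$. Suppose $X_t=x$ and
$$\sqrt{2J_x(\theta^\star,\overline V_{t-1})}>\sqrt{2b_n}+e_n .$$
By Cauchy–Schwarz, every $a\ne a^\star(x)$ then satisfies
$$
(\phi^\star(x)-\phi(x,a))^\top\hat\theta_{t-1}>\sqrt{2b_n}\,\|\phi^\star(x)-\phi(x,a)\|_{\overline V_{t-1}^{-1}} .
$$
So the greedy arm is $a^\star(x)$ and (2) forces it to be pulled. Thus $t\ne\tau_x$. Since $V_t\preceq\overline V_{t-1}$, we conclude that

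$$
J_x(V_{\tau_x})\le(\kappa+o(1))\ell . \tag{5}
$$

**Step 3: passage to the limit.** By the strong law of large numbers,

$$
\max_x\ \sup_{t\le n}\ \frac{|\sum_aN_t(x,a)-t\rho(x)|}{t+\ell}\to0\quad\text{in probability.} \tag{6}
$$

Suppose that $\mathbb P(L_n\cap\{R_n\le v\ell\})$ does not tend to zero. Fix a dense sequence $(h_j)$ in $H$. For each $k$ we can choose a horizon $n_k\ge k$ and a trajectory in this event and in $\mathcal E_{n_k}$ such that the errors in (6), and in (4) for $h_1,\dots,h_k$, are at most $1/k$.

On that trajectory set $\eta^x_k=N_{\tau_x}/\log n_k$. These families satisfy (S2) and (S3), and their outcomes have cost at most $v$. By (5), (6) and Lemma 3, a subsequence of the outcomes converges to the outcome of a $\kappa$-schedule. The limit has cost at most $v$, and it is sufficient by (4), density and (F2). This contradicts $v<v_\kappa$. ∎

**Compact parameter sets.** Step 1 uses only a bounded set of alternatives, which in the toy problem lies in the ball of radius $2$. Step 2 also applies to the projected estimator of [5], because projection onto a convex set containing $\theta^\star$ cannot increase the error. Restricting the alternatives in the test can only increase its statistic. The lower bound therefore covers the compact version of SOLID with the local test.

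In fact one alternative suffices. Take $M=2$, balanced contexts and $\xi\le1/100$. In the notation of App. G, Step 1 with $\theta'=(1,0.6)$ forces $N+4\xi^2N'\ge50/9$, whereas $1$-locality forces $N\le4\chi<4.3$. The cost is then at least $0.3/\xi$. So no choice of SOLID's parameter $\lambda_{\max}$ gives the claimed guarantee at both $\theta^\star$ and $\theta'$.

### C.2 Proof of Theorem 2

If $r=0$, then $v_\kappa=v^\star=0$, so assume $r\ge1$. For parts 1 and 3, fix a sufficient $w$ of cost $v^\star$ and change coordinates on $H$ so that $W(w)=I$. Then $\|y_i\|\le1$ and $I_i(w)=\|y_i\|^{-2}$.

**Part 1.** The vector $w$ minimizes $c^\top w$ over $w\ge0$ subject to the convex constraints $y_j^\top W(w)^{-1}y_j\le1$. These hold strictly at $2w$, so the KKT conditions apply. They give multipliers $g_j\ge0$, vanishing unless $\|y_j\|=1$, such that $Q=\sum_jg_jy_jy_j^\top$ satisfies
$$y_i^\top Qy_i\le c_i\quad\text{for all }i,\qquad\text{with equality if }w_i>0 .$$
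Applying this inequality to the vectors that make up $Q$ gives
$$\operatorname{tr}Q^2=\sum_jg_j\,y_j^\top Qy_j\le c_{\max}\sum_jg_j=c_{\max}\operatorname{tr}Q .$$
In terms of the eigenvalues of $Q$, this reads $\sum_{k=1}^r(\lambda_k-c_{\max}/2)^2\le rc_{\max}^2/4$. Hence $\lambda_{\max}\le c_{\max}(1+\sqrt r)/2$.

If $w_i>0$, then $c_{\min}\le y_i^\top Qy_i\le\lambda_{\max}\|y_i\|^2$, so $I_i(w)\le\kappa^\star$. Lemma 2 with one stage gives $v_\kappa\le v^\star$ for $\kappa\ge\kappa^\star$. The reverse inequality always holds.

**Part 2.** Choose $\Gamma'\in(2,\Gamma)$ with $\kappa':=\Gamma'(1+\sqrt r)/2>\kappa$. In $\mathbb R^r$, define the *cheap* vectors
$$y_1=e_1/\sqrt{\kappa'},\qquad y_k=\sqrt{2/\Gamma'}\,e_k\quad(2\le k\le r),$$
and the *expensive* unit vectors
$$y_k^\pm=r^{-1/4}e_1\pm(1-r^{-1/2})^{1/2}e_k\quad(2\le k\le r).$$

Add a coordinate $e_0$ and set $\theta^\star=e_0$. Each vector $y$ gives a context with two arms, $\phi^\star$ and $\phi^\star+\Delta(y-e_0)$. We take $\Delta=1/2$ for cheap vectors and $\Delta=1/(2\Gamma)$ for expensive ones. We take $\phi^\star=0$ in the context of $y_1$, and $\phi^\star=e_0/2$ in all others.

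Assumption 1 holds, $H=e_0^\perp$, and the vectors of App. A are those just listed. Measure costs in units of $4$, so that cheap weights cost $1$ and expensive weights cost $\Gamma$.

Let $Q=\frac{\Gamma'}2\operatorname{diag}(1+\sqrt r,1,\dots,1)$. Direct calculation gives three facts:

- $y^\top Qy=1$ for cheap vectors.
- $y^\top Qy=\Gamma'$ for expensive vectors.
- $Q/\operatorname{tr}Q$ is the average of $yy^\top$ over the expensive vectors.

Let $w$ be sufficient, with total expensive weight $s$, and write $W=W(w)$. By (F2), $y^\top Wy\ge1$ for each expensive $y$. The cost of $w$ is therefore
$$\operatorname{tr}(QW)+(\Gamma-\Gamma')s\ \ge\ \operatorname{tr}Q .$$
Equality is attained by $w_1=\kappa'$, $w_k=\Gamma'/2$ and $s=0$. This choice has $W=I$ and is sufficient because all vectors have norm at most one.

Conversely, equality forces $s=0$ and $y^\top(W-yy^\top)y=0$ for every expensive $y$. Since $W-yy^\top\succeq0$, this gives $Wy=y$. The expensive vectors span $\mathbb R^r$, so $W=I$ and $w_1=\kappa'$.

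By (F4) and (S4), the outcome of every $\kappa$-schedule has $w_1\le\kappa<\kappa'$. Since $v_\kappa$ is attained, $v_\kappa>v^\star$.

**Part 3.** Let $S=\{i:\|y_i\|^2<2/\kappa\}$ and $D=\sum_{i\in S}w_iy_iy_i^\top$. Then
$$\operatorname{tr}D\le\frac{2}{\kappa}\sum_iw_i\le\frac{2v^\star}{\kappa c_{\min}} .$$
For the first stage, let $w^1$ equal $2w$ outside $S$ and zero on $S$. Then $W^1:=W(w^1)=2(I-D)$, and $I_i(w^1)\le2\|y_i\|^{-2}\le\kappa$ for $i\notin S$.

For the second stage, let $u\ge0$ maximize $\log\det(W^1+W(u))-\sum_iu_i$. A maximizer exists because the objective is finite at the all-ones vector and tends to $-\infty$ as $u$ grows. Put $U=W(u)$. The optimality conditions are
$$y_i^\top(W^1+U)^{-1}y_i\le1,\qquad\text{with equality if }u_i>0 .$$
Thus $w^2=w^1+u$ is sufficient, and $I_i(w^2)=1$ whenever $u_i>0$. So Lemma 2 applies.

It remains to bound $s=\sum_iu_i$. By the equality conditions and $W^1+U\preceq2I+U$,
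$$
\begin{aligned}
s&=r-\operatorname{tr}\big((W^1+U)^{-1}W^1\big)\le r-\operatorname{tr}\big((2I+U)^{-1}W^1\big)\\
&=\operatorname{tr}\big((2I+U)^{-1}(U+2D)\big)\le\tfrac12\operatorname{tr}U+\operatorname{tr}D .
\end{aligned}
$$
Since $\operatorname{tr}U\le s$, we get $s\le2\operatorname{tr}D$. Therefore
$$v_\kappa\le2v^\star+c_{\max}s\le(2+4\Gamma/\kappa)v^\star.$$

For the lower bound, use Proposition 3 with $M^2=16\kappa$, $\xi=1/\Gamma$ and balanced contexts. Then $\chi\le16/9$ and $v^\star=32\kappa$, so
$$v_\kappa\ge g(2/9)\ge\frac{14\Gamma}9\ge\frac{\Gamma}{21\kappa}v^\star.\qquad∎$$

### C.3 Proof of Theorem 3

Take a 3-CNF formula with $m$ variables and three distinct literals per clause. Let $d=2m$, with one basis vector $e_\lambda$ per literal $\lambda$. Let $\theta^\star=(-1,\dots,-1)$ and $0<\xi\le1/3$. The contexts are equally likely and of two kinds.

- A variable with literals $\lambda,\bar\lambda$ has arms $0$, $e_\lambda$ and $e_{\bar\lambda}$.
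- A clause $C=\lambda_1\vee\lambda_2\vee\lambda_3$ has arms $0$, $\xi y_C$ and $2\xi y_C$, where $y_C=0.7e_{\lambda_1}+0.7e_{\lambda_2}-0.4e_{\lambda_3}$.

The zero arm is always optimal, so $H=\mathbb R^d$. Literal arms have $y_i=e_\lambda$ and $c_i=2$. Clause arms have $y_i=y_C$ and $c_i\ge1/\xi$. Note that $\|y_C\|^2=1.14$.

Suppose the formula is satisfiable. Put weight $8$ on true literals, $1$ on false literals, and $0$ on clause arms. Every clause has
$$y_C^\top W^{-1}y_C\le\max\{0.98+0.16/8,\ 0.65+0.49/8\}=1,$$
and every variable context has $I_x=1$. By Lemma 2, $v_1\le18m$.

Suppose the formula is unsatisfiable, and let $w$ be the sufficient outcome of a $1$-schedule. By (F4) and (S4), each variable has a literal of weight at most one. Declare one such literal false for each variable. Some clause $C$ then has three false literals. If $s$ is the total weight of the clause arms, (F2) and Cauchy–Schwarz give
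$$1.14^2\le y_C^\top W(w)y_C\le1.14+1.14^2s .$$
So $s>1/9$ and $v_1\ge1/(9\xi)$.

The choice $\xi=4^{-d^c}/(200m)$ has polynomial bit length and separates the two cases by a factor greater than $4^{d^c}$. ∎

## D Regret Proof (Theorem 4)

We first bound the regret crudely. We then show that, on a good event, the plan is nearly optimal, the test never alters it, and no regret occurs after it. Constants may depend on the problem and on $\kappa$, and $n$ is large. If $\kappa=\infty$, the conditions involving $\kappa$ are void.

**Step 1: a crude bound.** By Lemma 1 and (9) below, with probability at least $1-2/n$,
$$\|\hat\theta_t-\theta^\star\|_{\overline V_t}\le\sqrt{\beta_n}\quad\text{for all }t\le n,$$
provided $\|\theta^\star\|\le\ell^{1/4}$.

If the optimistic rule proposes a non-greedy arm, the triangle inequality gives $Z_{t-1}(X_t)\le\beta_n/2\le b_n$. So the test never alters an optimistic proposal. On the event above, $\Delta(X_t,A_t)\le2\sqrt{\beta_n}\|\phi_t\|_{\overline V_{t-1}^{-1}}$ for $t>t_2$. The elliptical potential inequality $\sum_t\|\phi_t\|^2_{\overline V_{t-1}^{-1}}\le2d\log(1+n)$ [7, Lemma 11] yields

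$$
\sum_{t>t_2}\Delta(X_t,A_t)^2\le8\beta_nd\log(1+n). \tag{7}
$$

Dividing by the smallest positive gap shows that $R_n=O(\ell^2)$ on this event. This holds for every parameter, so PTO is uniformly good. It now suffices to prove $R_n\le(v_\kappa+o(1))\ell$ with probability $1-O(\ell^{-2})$.

**Step 2: the good event.** Given the first $t_1$ steps, the context–proposal pairs up to step $t_2$ are independent. By Lemma 1 and Hoeffding's inequality, the following hold together with probability $1-O(\ell^{-2})$.

1. $\|\hat\theta_t-\theta^\star\|_{\overline V_t}=O(\sqrt{\log\ell})$ for all $t\le n$.
2. $\|\check\rho-\rho\|_\infty\le\alpha$.
3. For all $t\le\ell^{5/4}$, each proposal count is within $\ell^{2/3}$ of its conditional mean.
4. Each context $x$ appears at least $\rho(x)\ell^2/2$ times between steps $\ell^{5/4}$ and $t_2$.

We work on this event. For $t\le t_1$, taking $u=-\hat\theta_t$ in (1) gives $Z_t(x)\le\frac12\|\hat\theta_t\|_{\overline V_t}^2=O(\sqrt\ell)$, so the test does not fire. Every pair is thus pulled $\Omega(\sqrt\ell)$ times, and $\|\hat\theta_t-\theta^\star\|\le\alpha$ for all $t\ge t_1$. From then on, greedy arms are optimal and (F3) applies.

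**Step 3: the plan is nearly optimal.** Fix a schedule $(\bar\eta^x)$ attaining $v_\kappa$. A positive semidefinite quadratic form attains its infimum on a closed half-space. Evaluating at a minimizer in (1) gives
$$J_x(V_{\bar\eta^x}+\alpha I)\le\kappa+O(\alpha).$$
Multiply each entry $\bar\eta^x(x',a)$ by $(1+2\varepsilon)\check\rho(x')/\rho(x')$. By (F1), (F3) and $\alpha=o(\varepsilon)$, the new family satisfies (S1)–(S3) for $(\check\theta,\check\rho)$, as well as (3). Hence the outcome $\eta$ selected by PTO has true cost at most $v_\kappa+o(1)$.

**Step 4: the test does not alter the plan.** Let $\eta_{[z]}$ be the linear interpolation of $\eta_0,\dots,\eta_m$ at time $z$. By item 3, the proposal counts $\tilde N_t$ satisfy, for $t\le z_m\ell$,

$$
\frac{\tilde N_t(x,a)}{\ell}=\frac{\rho(x)}{\check\rho(x)}\,\eta_{[t/\ell]}(x,a)+O(\ell^{-1/3}). \tag{8}
$$

The error term absorbs rounding and the first $t_1$ steps.

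We show by induction that every proposal is pulled. An optimal proposal coincides with the greedy arm, so the test cannot change it. If a suboptimal arm is proposed in $x$ at a step $t\in(t_1,t_2]$, then (S3) implies $t/\ell\le z_x$. By the induction hypothesis and (8),
$$\overline V_{t-1}\preceq(1+O(\alpha))\,\ell\,(V_{\eta^x}+\alpha I).$$
Together with (3) and (F3), this gives
$$Z_{t-1}(x)\le(1+O(\alpha))\kappa(1+3\varepsilon)\ell\le b_n .$$
The proposal is therefore pulled. It follows that the regret up to step $t_2$ is at most $(v_\kappa+o(1))\ell$.

**Step 5: no further regret.** By (3), (8) and (F3), the suboptimal part of $N_{t_2}/\ell$ has bounded mass and satisfies $\min_xI_x\ge1+\varepsilon-O(\alpha)$. Here the additive error in (8) becomes a relative error through the uniform positive definiteness in (F2).

By item 4, Lemma 4 applies to $\overline V_{t_2}/\ell$ with $T=\Omega(\ell)$. Using (F1) and (F3), for all $t\ge t_2$ and all $x$,
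$$Z_t(x)\ge(1+\varepsilon/2)\ell>\beta_n/2,$$
because $\beta_n\le2\ell(1+O(\ell^{-1/4}))$. By Step 1, the optimistic rule then always proposes the greedy arm, which is optimal.

This proves $\limsup_n\mathbb E[R_n]/\ell\le v_\kappa$, and Theorem 1 gives the matching lower bound. ∎

## E Worst-case Analysis

**Proof of Proposition 1.** Let $\rho$ be uniform and $\theta^\star=(1,1/n)$. One context has arms $\pm e_2$. The other $m=|\mathcal X|-1$ contexts have arms $\pm e_1$.

SOLID projects $\hat\theta_t$, in the $\overline V_t$-norm, onto the intersection of its parameter ball and its confidence ellipsoid. Call the result $\tilde\theta_t$. It exploits only if every parameter with a different optimal arm in some context is at squared distance more than $\beta$ from $\tilde\theta_t$. Here $\beta\ge2\log n$ is also the squared radius of the ellipsoid.

Apply Lemma 1 with $K=4$ and $\delta=1/2$. For large $n$, with probability at least $1/2$, the ellipsoid always contains $\theta^\star$ and
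$$\|\tilde\theta_t-\theta^\star\|_{\overline V_t}=O(\sqrt{\log\log n})\quad\text{for all }t\le n.$$
At least one of the parameters $(1,\pm1/n)$ is an alternative to $\tilde\theta_t$, and both are within $\overline V_t$-distance one of $\theta^\star$. On this event, every step is therefore an exploration step.

Let $k$ be the largest integer with $4e^{ck}\le n$, and put $p=p_k\ge e^{-c}n/4$. If all steps explore, phase $k$ occupies a fixed set of $p$ steps within the horizon. The phase starts from the uniform policy and applies exponential weights, with step size $1/\sqrt p$, to a subgradient $q_t$ of the optimistic Lagrangian.

The two arms of each context are opposite vectors, so they have equal confidence bonuses and equal KL terms. Whatever the multiplier,
$$|q_t(x,1)-q_t(x,2)|=2\hat\rho_{t-1}(x)\,|\phi(x,1)^\top\tilde\theta_{t-1}|\le4\hat\rho_{t-1}(x),$$
where $\hat\rho_{t-1}$ is the empirical context distribution. After $s$ steps of the phase, the log-odds $\Lambda_x$ of the policy thus satisfy $\sum_x|\Lambda_x|\le4s/\sqrt p$.

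The worse arm of $x$ has probability at least $1/2-|\Lambda_x|/4$, and its gap is $2$ in $m$ of the contexts. For $s\le m\sqrt p/4$, the conditional expected regret of the next step is therefore at least
$$\frac{m-2s/\sqrt p}{|\mathcal X|}\ge\frac14 .$$
The event that steps $1,\dots,t$ all explore is determined before $X_t$ is drawn and has probability at least $1/2$. Summing over the phase gives $\mathbb E[R_n]\ge\frac18\min\{p,m\sqrt p/4\}$. ∎

**Proof of Proposition 2.** All gaps are at most $2$, and $\|\theta^\star\|\le\ell^{1/4}$. So (7) holds with probability at least $1-2/n$ for every $n\ge3$. By Cauchy–Schwarz,
$$\mathbb E[R_n]\le2t_2+\sqrt{8n\beta_nd\log(1+n)}+4 .$$
Finally, $\beta_n=O(d\log n)$ and $t_2=O(\log^2n)$, with absolute constants. ∎

## F Confidence Set (Proof of Lemma 1)

We use Theorem 1 of [7]. For predictable vectors $f_s$ and a fixed $\Lambda\succ0$, let $\Lambda_t=\Lambda+\sum_{s\le t}f_sf_s^\top$. With probability at least $1-\delta$, for all $t$,

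$$
\Big\|\sum_{s\le t}f_s\zeta_s\Big\|^2_{\Lambda_t^{-1}}\le2\log\frac1\delta+\log\frac{\det\Lambda_t}{\det\Lambda}. \tag{9}
$$

Let $f_s\in\mathbb R^K$ be the indicator vector of the feature pulled at step $s$, and let $\gamma=1/\log n$. Take a union bound over $\Lambda=\operatorname{diag}(\gamma e^{k_j})$ with $k_j\in\{0,\dots,\lfloor\log n\rfloor\}$.

At step $t$, let $n_j$ and $S_j$ be the count and the noise sum of feature $j$. Choose $k_j$ with $e^{k_j}\le\max\{n_j,1\}<e^{k_j+1}$. Then (9) gives
$$
\sum_{j:n_j>0}\frac{S_j^2}{n_j}\le(1+\gamma)\Big(2\log\frac1\delta+2K\log(1+\log n)+K\log\big(1+\tfrac e\gamma\big)\Big)\le C_{n,\delta}.
$$
Cauchy–Schwarz gives the first claim. The second follows from $\hat\theta_t-\theta^\star=\overline V_t^{-1}(\sum_{s\le t}\phi_s\zeta_s-\theta^\star)$. ∎

## G Proofs for the Examples

**Proof of Proposition 3.** Write $\rho_j=\rho(x_j)$, and let $N$ and $N'$ be the allocations to $e_2$ and $\psi$. Here $H=\operatorname{span}(e_2)$. The cost is $N+\xi N'$, and sufficiency means
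$$N+M^2\xi^2N'\ge2M^2.$$
Since $M^2\xi\le1$, we get $v^\star=2M^2$. The least cost subject to the further constraint $N\le2M^2s$ is $g(s)$.

For the lower bound, consider the allocation $\eta^{x_1}$ of any $\kappa$-schedule, with $N>0$. By (S1), it gives context $x_2$ mass at least $N\rho_2/\rho_1$. The mean feature in that context is $\bar\psi=(1-s,Ms)$ for some $s\in[0,\xi]$. By Jensen's inequality,
$$V_{\eta^{x_1}}\succeq Ne_2e_2^\top+N\frac{\rho_2}{\rho_1}\bar\psi\bar\psi^\top .$$
Also,
$$e_1-e_2=\frac{1}{1-s}\,\bar\psi-\frac{1+(M-1)s}{1-s}\,e_2,$$
and both coefficients have square at most $\chi$. Hence
$$\|e_1-e_2\|^2_{V_{\eta^{x_1}}^{-1}}\le\frac\chi N\Big(\frac{\rho_1}{\rho_2}+1\Big)=\frac{\chi}{N\rho_2}.$$
Condition (S4) now gives $N\le2\chi\kappa/\rho_2$, which is the lower bound.

For the upper bound, let $N=\min\{2M^2,2\kappa/\rho_2\}$. Let $\eta^{x_1}$ put mass $N$ on $(x_1,e_2)$ and $N\rho_2/\rho_1$ on $(x_2,e_1)$. Then $J_{x_1}=N\rho_2/2\le\kappa$. Obtain $\eta^{x_2}$ by adding just enough mass on $\psi$ for sufficiency, and padding. At this allocation $J_{x_2}\le I_{x_2}=1\le\kappa$, so the family is a $\kappa$-schedule of the stated cost. ∎

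**Proof of Proposition 4.** OAM uses ordinary least squares. It pulls the greedy arm whenever every arm $a$ of the current context $x$ satisfies
$$
\|\phi(x,a)\|^2_{V_{t-1}^{-1}}\le\frac{\max\{\hat\Delta_{\min},\hat\Delta(x,a)\}^2}{f_n}. \tag{10}
$$
Here $f_n\sim2\ell$, and $\hat\Delta_{\min}$ is the smallest positive estimated gap over all contexts [4, Sect. 4.1].

Suppose OAM is uniformly good and $\mathbb E[R_n]\le(8+o(1))\ell$. Let $N\ell$ and $N'\ell$ be its total numbers of pulls of $e_2$ and $\psi$. By (4), $N+4\xi^2N'\ge8-o_{\mathbb P}(1)$. Since
$$R_n/\ell=(N+4\xi^2N')+\xi(1-4\xi)N',$$
it follows that $N\to8$ and $N'\to0$ in probability.

Let $\tau$ be the last step at which $e_2$ is pulled. By (6), context $x_2$ has appeared at least $(8-o_{\mathbb P}(1))\ell/\xi^2$ times before $\tau$. In all but $o_{\mathbb P}(\ell)$ of these steps, $e_1$ was pulled. Therefore
$$V_{\tau-1}\succeq(8-o_{\mathbb P}(1))\,\ell\,\operatorname{diag}(\xi^{-2},1).$$
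By the first claim of Lemma 1, the least-squares estimate at step $\tau-1$ converges to $\theta^\star$ in probability.

For $e_1$ and $e_2$, the left sides of (10) are thus asymptotically at most $\xi^2/(8\ell)$ and $1/(8\ell)$. The right sides are asymptotically $\xi^2/(2\ell)$ and $1/(2\ell)$. With probability tending to one, OAM therefore exploits at step $\tau$ and pulls $e_1$. This contradicts the definition of $\tau$. ∎
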